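\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\jj}{\mathrm{j}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\sn}{\mathrm{s}}
\renewcommand{\Re}{\operatorname{Re}}

\title{\bf No Complete Certificate Exists for the Asymptotic Stability\\ of Lossy Swing Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gholami and Sun asked when an equilibrium point (EP) of lossy swing equations is asymptotically stable, and they gave a local algebraic condition that is sufficient. In this paper, we prove that no computable condition is both necessary and sufficient. We construct one power system with rational parameters for which no algorithm decides, from the exact voltage phasors, whether an EP is asymptotically stable. Every valid certificate, however slow or centralized, misses infinitely many of its stable EPs, and no finite set of polynomial inequalities describes them. This holds even if all lines have the same arbitrarily small $R/X$ ratio, all angle differences are arbitrarily small, and the Gholami--Sun condition fails by an arbitrarily small amount. The proof rests on a universality theorem: by changing only the dispatch, one such system realizes exactly every rotation-equivariant Hopf normal form of a given dimension and order. The networks that we construct are large and have widely spread parameters. The EPs in question have eigenvalues on the imaginary axis, as they must for undecidability to be possible.
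\end{abstract}

\section{Introduction}

An operating point of a power grid is useful only if the grid returns to it after a small disturbance. Operating points change often, so operators want tests that read stability directly from the network data and the power flow solution. The basic model for such tests is the system of swing equations, which describes both synchronous machines and droop-controlled inverters. Gholami and Sun \cite{GS1} asked for the conditions under which an equilibrium point (EP) of this model is asymptotically stable when the lines have losses. In \cite{GS2}, they added that an ideal answer would be purely algebraic. This leads to two questions.
\begin{enumerate}[(i)]
\item Is there an exact criterion for asymptotic stability, either algebraic or at least computable? \label{Q1}
\item Does the structure of a power network restrict the dynamics that can occur near a normal operating point? \label{Q2}
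\end{enumerate}

For \emph{lossless} networks the answers are simple. If every line angle is below $\pi/2$, then the EP is exponentially stable for all positive inertia and damping values \cite{Ishizaki,GS2}. A recent criterion extends the lossless theory to arbitrarily placed constant power loads \cite{Hmatrix}.

\emph{Lossy} networks have no general energy function \cite{Chiang}, and their EPs can lose stability through Hopf bifurcations \cite{GS3}. Sufficient conditions were obtained by Skar \cite{Skar} and, for overdamped machines, by D\"orfler and Bullo \cite{DB}. The certificate of \cite{GS1}, called condition \eqref{eq:C} below, compares the synchronizing coefficient of each bus with its squared damping over inertia. Many decentralized certificates for richer models have followed; see, e.g., \cite{Niehues,Gorbunov,Huang}. Peng and Liu \cite{PengLiu} study how much of their conservatism is caused by limited information. To our knowledge, it has remained open whether full information and unlimited computation would remove the conservatism altogether.

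For general vector fields, negative results are known. Arnold \cite{Arnold} and Il'yashenko \cite{Ily} showed that stability has no algebraic and no analytic criterion. Recently, Korda \cite{Korda} proved that Lyapunov stability of polynomial vector fields is undecidable, and Shevchenko, Liu, and Liu \cite{SLL} proved the same for asymptotic stability. These theorems concern freely chosen polynomial fields. In a power network, the only nonlinearity is the sine of an angle difference, the lines are passive and reciprocal, and the flow Jacobian at a normal operating point is an M-matrix. Prescribed Taylor polynomials have been realized on center manifolds in other restricted classes, such as parabolic equations \cite{Polacik} and delay equations \cite{Faria}. Chaos has also been produced by diffusively coupling stable units through a suitably chosen coupling matrix \cite{Nijholt}.

This paper answers question (\ref{Q1}) negatively. It also answers question (\ref{Q2}) negatively for interacting oscillatory modes of equal frequency, to every finite order. There are two contributions.
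\begin{itemize}
\item We prove that lossy swing equations are universal in this sense. Given a dimension and an order, we construct one power system whose EPs realize every rotation-equivariant Hopf normal form of that dimension and order. The realization is exact, and only the dispatch changes.
\item We prove that asymptotic stability is undecidable for the EPs of one fixed power system, given as exact algebraic phasors. Moreover, no certificate recognizes all of its stable EPs, and they do not form a semialgebraic set.
\end{itemize}
Both results hold with arbitrarily small losses, angle differences, and violation of \eqref{eq:C}. If any one of these three quantities is zero, every such EP is asymptotically stable. Thus the constant in \eqref{eq:C} is the exact threshold between guaranteed stability and undecidability. The results concern specially built networks and EPs with imaginary eigenvalues; see Remark \ref{rem:scope}.

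Section \ref{sec:back} fixes the model and recalls the results that we use. Section \ref{sec:nf} encodes a Diophantine equation in a normal form. Section \ref{sec:main} states the main theorems, Section \ref{sec:ill} illustrates them, and Section \ref{sec:concl} concludes. The main theorems are proved in the appendices.

\section{Background} \label{sec:back}

\subsection{Notations}
We write $\jj=\sqrt{-1}$ and $\N=\{0,1,2,\dots\}$. For $z\in\C^m$, the monomial $z^{\mathbf a}\bar z^{\mathbf b}$ has \emph{degree} $|\mathbf a|+|\mathbf b|$ and \emph{weight} $|\mathbf a|-|\mathbf b|$. We denote by $\mathcal F_{m,k}$ the space of maps $F:\C^m\to\C^m$ that are polynomial in $(z,\bar z)$ and contain only monomials of weight one and of degree between $3$ and $k$. Weight one means that $F(e^{\jj t}z)=e^{\jj t}F(z)$. The equations $\dot z=\jj z+F(z)$ are therefore the normal forms of $m$ oscillatory modes of equal frequency. The letter $C$ denotes constants that may change from line to line.

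\subsection{Autonomous Equations and Center Manifolds}
Stability is meant in the sense of Lyapunov, and unstable means not stable. Consider a smooth system
\[
\dot z=Az+f_1(z,y),\qquad \dot y=By+f_2(z,y),
\]
where $A$ has imaginary spectrum, $B$ is Hurwitz, and $f_1,f_2$ vanish at the origin together with their first derivatives. We use three facts from \cite[Ch.~2, Theorems 1--3]{Carr}. There is a locally attracting $C^2$ center manifold $y=\mathsf h(z)$. The origin is asymptotically stable (unstable) if it is asymptotically stable (unstable) for $\dot z=Az+f_1(z,\mathsf h(z))$. If $f_2(z,0)=O(|z|^{k+1})$, then $\mathsf h(z)=O(|z|^{k+1})$.

\subsection{Multi-Machine Swing Equations}
Let $\mathcal N=\{0,\dots,n\}$ be the buses of a connected network. The swing equations are
\begin{equation} \label{eq:swing}
M_i\ddot\delta_i+D_i\dot\delta_i=P_{m_i}-P_{e_i}(\delta),\qquad
P_{e_i}(\delta)=\sum_{j\in\mathcal N}V_iV_jY_{ij}\cos(\theta_{ij}-\delta_i+\delta_j).
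\end{equation}
Here $M_i,D_i>0$, and the synchronous speed is absorbed in these constants, as in \cite{GS2}. The admittance matrix has entries $Y_{ij}e^{\jj\theta_{ij}}$ and is symmetric. A line whose $R/X$ ratio is $\tan\alpha$ has $\theta_{ij}=\pi/2+\alpha$.

A \emph{power system} is a choice of the $M_i$, the $D_i$, and the admittance matrix. We always take $V_i=1$. The system is \emph{rational} if the $M_i$, the $D_i$, and the real and imaginary parts of the admittances are rational. Each angle vector $\delta^*$ is an EP for the dispatch $P_m=P_e(\delta^*)$, and we identify this EP with its phasors $e^{\jj\delta_i^*}$. As usual, stability refers to the equations with all angles measured from bus $0$. We write them as $\dot w=\mathbf f(w)$ on $\R^{2n+1}$, with the EP at $w=0$, and we set $J=\mathbf f'(0)$.

Let $L$ be the Jacobian of $P_e$ at $\delta^*$. Following \cite{GS1}, the EP belongs to $\Omega$ if $0<\theta_{ij}-\delta_i^*+\delta_j^*<\pi$ in both directions of every line. Then $L_{ij}\le0$ for $i\ne j$, and $L_{ii}=\sum_{j\ne i}|L_{ij}|$. By \cite[Theorem 1]{GS1}, an EP in $\Omega$ is asymptotically stable if
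\begin{equation} \label{eq:C}
\rho_i:=\frac{2M_iL_{ii}}{D_i^2}\le1,\qquad\forall i\in\mathcal N. \tag{\textbf{C}}
\end{equation}

\begin{definition}[mild EP] \label{def:mild}
An EP in $\Omega$ is \emph{$\epsilon$-mild} if
\begin{enumerate}[(a)]
\item all lines have the same $R/X$ ratio, which lies in $[0,\epsilon]$;
\item $|e^{\jj\delta_i^*}-1|\le\epsilon$ for all $i\in\mathcal N$;
\item $\rho_i\le1+\epsilon$ for all $i\in\mathcal N$.
\end{enumerate}
\end{definition}

\subsection{Decision Problems} \label{sec:dec}
An EP is \emph{algebraic} if its phasors are algebraic numbers. It can then be given to an algorithm exactly, by minimal polynomials and isolating intervals for $\cos\delta_i^*$ and $\sin\delta_i^*$.

\begin{definition}[certificate]
A \emph{certificate} for a power system is an algorithm that receives an algebraic EP and accepts it only if it is asymptotically stable. It may use all the data of the system, and it need not terminate on inputs that it does not accept.
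\end{definition}

Condition \eqref{eq:C}, the Routh--Hurwitz test, and an exhaustive search for Lyapunov functions with verifiable proofs are all certificates in this sense.

We need two classical results. By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, there is an integer polynomial $Q(a,x_1,\dots,x_d)$ such that
\[
\mathcal H=\{a\in\N:\ Q(a,\nu)=0\text{ for some }\nu\in\N^d\}
\]
is the halting set. No algorithm accepts exactly the elements of $\N\setminus\mathcal H$. By the Tarski--Seidenberg theorem, a set defined by a first-order formula in polynomial inequalities over $\R$ is semialgebraic. If the formula has rational coefficients and the set is nonempty, then a point of the set with algebraic coordinates can be computed \cite{BPR}.

\section{Normal Forms and Diophantine Equations} \label{sec:nf}

\subsection{Realization of a Normal Form}

\begin{definition}[realization] \label{def:real}
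An EP \emph{realizes} $F\in\mathcal F_{m,k}$ to order $k$ if
\begin{enumerate}[(a)]
\item $J$ has exactly $2m$ eigenvalues with nonnegative real part, counted with algebraic multiplicity;
\item there is a polynomial map $\Xi:\C^m\to\R^{2n+1}$ in $(z,\bar z)$, of degree at most $k$, with $\Xi(0)=0$ and injective linear part, such that
\[
\mathbf f(\Xi(z))=\Xi'(z)\,[\jj z+F(z)]+O(|z|^{k+1}).
\]
\end{enumerate}
Here $\Xi'$ is the real derivative.
\end{definition}

\begin{lemma} \label{lem:cm}
If an EP realizes $F$ to order $k$, then the flow on its center manifold is given by a $C^1$ equation
\begin{equation} \label{eq:red}
\dot z=\jj z+F(z)+O(|z|^{k+1}).
\end{equation}
The EP is asymptotically stable (unstable) if the origin of \eqref{eq:red} is asymptotically stable (unstable).
\end{lemma}

\begin{proof}
By (b), the range of $\Xi'(0)$ is a $J$-invariant subspace of dimension $2m$ on which $J$ has the eigenvalues $\pm\jj$. By (a), the stable subspace of $J$ is complementary to it. Hence $w=\Xi(z)+y$, with $y$ in the stable subspace, defines local analytic coordinates in which the linearization is block diagonal. At $y=0$, property (b) gives $\dot z=\jj z+F(z)+O(|z|^{k+1})$ and $\dot y=O(|z|^{k+1})$. The three facts on center manifolds now give the claim.
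\end{proof}

\subsection{A Normal Form Induced by a Diophantine Equation}
We will have no control over the remainder in \eqref{eq:red}. We therefore need undecidable instances in which both outcomes survive every remainder. The next proposition supplies them. The test for integers by sines is due to Richardson \cite{Richardson}. The use of projective coordinates to turn an accumulated output into radial growth also appears in \cite{Korda}.

\begin{proposition} \label{prop:dioph}
There are integers $m,k$ and a family $F_a\in\mathcal F_{m,k}$, whose coefficients are polynomials in $a$ over $\mathbb Z[\jj]$, with the following property. For $a\in\N$, the origin of every $C^1$ equation $\dot z=\jj z+F_a(z)+O(|z|^{k+1})$ is asymptotically stable if $a\notin\mathcal H$ and unstable if $a\in\mathcal H$.
\end{proposition}

\begin{proof}
\emph{Construction.} Let $G(a,x)=C_0(1+a^2+|x|^2)^{\deg Q}$, where the integer $C_0$ is so large that $G(a,x)\ge|\nabla_xQ(a,x')|^2$ whenever $|x'-x|_\infty\le1/2$. If $a\in\N\setminus\mathcal H$, then
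\begin{equation} \label{eq:rich}
2Q(a,x)^2+G(a,x)\sum_{i=1}^d\sin^2\pi x_i\ge1,\qquad\forall x\in[0,\infty)^d.
\end{equation}
Indeed, for a nearest point $\nu\in\N^d$ we have $1\le Q(a,\nu)^2\le2Q(a,x)^2+2G(a,x)|x-\nu|^2$ and $2|x_i-\nu_i|\le|\sin\pi x_i|$.

Let $\xi=(u_0,\dots,u_d,y_0,\dots,y_d)\in\C^{2d+2}$, and put $x_i=|y_i|^2$ for $1\le i\le d$. Define
\begin{gather*}
\Gamma(\xi)=(\jj u_0,\jj x_1u_1,\dots,\jj x_du_d,0,\dots,0),\qquad
\Delta(\xi)=1+|y_0|^2|u_0-1|^2,\\
h(\xi)=1-2Q(a,x)^2-G(a,x)\sum_{i=1}^d|u_i-1|^2,\qquad
\kappa(\xi)=(1+|\xi|^2)^{-1}.
\end{gather*}
The flow $\phi_s$ of $\Gamma$ rotates each $u_i$ and fixes each $y_i$. It preserves $\kappa$, and $\Delta\circ\phi_{2\pi}=\Delta$. Since $\Delta\ge1$, the smooth function
\[
\psi_0(\xi)=\frac12\int_0^{2\pi}\frac h\Delta(\phi_s\xi)\,ds
\]
and its gradient are $O((1+|\xi|)^b)$ for an exponent $b$ that does not depend on $a$. Fix an integer $q$, independent of $a$, such that $2q\ge b+3$ and $q$ is at least the degrees of $h$ and $\Delta\Gamma$ in $(\xi,\bar\xi)$.

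Set $m=2d+3$ and $k=4q+3$. Write $z=(z_0,z')\in\C\times\C^{2d+2}$, $\xi=z'/z_0$, and $r=|z|$, so that $|z_0|^2=\kappa r^2$. Define
\[
F_a(z)=\bigl(|z_0|^{4q}h(\xi)-r^{4q+2}\bigr)z+|z_0|^{2q}r^{2q}\Delta(\xi)\,\bigl(0,z_0\Gamma(\xi)\bigr).
\]
The powers of $|z_0|^2$ clear all denominators. Thus $F_a$ is a polynomial of weight one, with terms of degrees $4q+1$ and $4q+3$. Along $\dot z=\jj z+F_a(z)$, and where $z_0\neq0$, we have
\begin{equation} \label{eq:polar}
\dot\xi=r^{4q}\kappa^q\Delta\,\Gamma(\xi),\qquad
\frac{d}{dt}\log r=r^{4q}\kappa^{2q}h-r^{4q+2}.
\end{equation}

\emph{The case $a\notin\mathcal H$.} Regard $\psi=\kappa^q\psi_0$ as a function of $z$, homogeneous of degree zero. On the unit sphere, $\kappa=|z_0|^2$, $1+|\xi|\le2/|z_0|$, and $\partial\xi/\partial z=O(|z_0|^{-2})$. Hence $\psi=O(|z_0|^3)$ and $\nabla\psi=O(|z_0|)$ there. So $\psi$ extends by zero to a bounded $C^1$ function on $\C^m\setminus\{0\}$, with $\nabla\psi=O(1/r)$.

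For every $u\in\C$ we have $|u-1|^2+|ue^{2\pi\jj x_i}-1|^2\ge2\sin^2\pi x_i$. Together with \eqref{eq:rich}, this gives $h+h\circ\phi_{2\pi}\le0$. The derivative of $\psi_0$ along $\Gamma$ is $(h\circ\phi_{2\pi}-h)/(2\Delta)$. Therefore \eqref{eq:polar} yields
\[
\frac d{dt}(\log r+\psi)=\tfrac12r^{4q}\kappa^{2q}(h+h\circ\phi_{2\pi})-r^{4q+2}\le-r^{4q+2}.
\]
The inequality extends to $z_0=0$ by continuity. A remainder $O(r^{k+1})$ in the vector field changes this derivative by $O(r^{4q+3})$. Thus $re^{\psi}$ is a strict Lyapunov function near the origin, whatever the remainder is.

\emph{The case $a\in\mathcal H$.} Let $Q(a,\nu)=0$ with $\nu\in\N^d$, and put $\nu_0=1$. For $A\ge1$, consider the $2\pi$-periodic orbit $\xi^*(s)$ of $\Gamma$ given by $u_i=e^{\jj\nu_is}$ for $0\le i\le d$, $y_0=\sqrt A$, and $y_i=\sqrt{\nu_i}$ for $i\ge1$. Since $|e^{\jj\nu_is}-1|\le\nu_i|e^{\jj s}-1|$, we get
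\[
\int_{-\pi}^{\pi}\frac h\Delta(\xi^*(s))\,ds\ge\int_{-\pi}^{\pi}\frac{ds}{1+As^2}-\frac{C}{A}\ge\frac1{\sqrt A}-\frac CA,
\]
with $C$ independent of $A$. Fix $A$ so that this is positive. Then $g=\kappa^qh/\Delta$ has a positive mean $2c$ along $\xi^*$.

Now include the remainder, and use the time $s$ given by $ds=r^{4q}\kappa^q\Delta\,dt$. For bounded $\xi$ and small $r$,
\[
\frac{d\xi}{ds}=\Gamma(\xi)+O(r^3),\qquad\frac{d\log r}{ds}=g(\xi)+O(r^2).
\]
Choose $\varrho,r_1>0$ so that $d\log r/ds\ge g(\xi^*(s))-c$ whenever $|\xi-\xi^*(s)|\le\varrho$ and $r\le r_1$. Start from $\xi(0)=\xi^*(0)$ and any $r(0)\in(0,r_1)$. As long as these two bounds hold,
\begin{equation} \label{eq:growth}
r(s_1)\le Ce^{-c(s_2-s_1)}r(s_2)\qquad\text{for }0\le s_1\le s_2,
\end{equation}
and so $\int_0^sr^3\le Cr(s)^3$. It follows that $|y_i(s)-y_i(0)|\le Cr(s)^3$. Hence $\frac d{ds}(e^{-\jj\nu_is}u_i)=O(r^3)$, and a second integration gives $|\xi(s)-\xi^*(s)|\le Cr(s)^3$. The constant does not depend on $r(0)$ and remains valid if $r_1$ is decreased. Take $Cr_1^3<\varrho$. Then the bound on $\xi$ cannot fail before $r$ reaches $r_1$, and \eqref{eq:growth} shows that $r$ reaches $r_1$ in finite time. Since $r(0)$ is arbitrarily small, the origin is unstable.
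\end{proof}

\section{Limits of Stability Certificates: Universality and Undecidability} \label{sec:main}

Our first result addresses question (\ref{Q2}).

\begin{theorem} \label{thm:univ}
Let $\epsilon>0$, $m\ge1$, and $k\ge3$. There is a rational power system such that every $F\in\mathcal F_{m,k}$ is realized to order $k$ by one of its $\epsilon$-mild EPs.
\end{theorem}

The proof is given in Appendix \ref{app:univ}. It uses two physical effects. First, a long path of slightly lossy lines can transmit a disturbance almost in one direction only. Second, a bus that violates \eqref{eq:C}, by however little, can amplify oscillations of a suitable frequency. Our second result addresses question (\ref{Q1}).

\begin{theorem} \label{thm:undec}
For every rational $\epsilon>0$, there are a rational power system and a computable sequence $\delta^*(a)$, $a\in\N$, of its $\epsilon$-mild algebraic EPs such that $\delta^*(a)$ is asymptotically stable if $a\notin\mathcal H$ and unstable if $a\in\mathcal H$. For this one system, the following statements hold.
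\begin{enumerate}[(a)]
\item No algorithm decides whether an $\epsilon$-mild algebraic EP is asymptotically stable. The same is true for Lyapunov stability.
\item Every certificate fails to accept infinitely many asymptotically stable $\epsilon$-mild algebraic EPs.
\item The phasors of the asymptotically stable $\epsilon$-mild EPs do not form a semialgebraic set. They do not form a set definable in any o-minimal expansion of the real field.
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{app:undec}. By \cite{vdDM}, statement (c) also excludes every finite formula built from polynomials, exponentials, logarithms, and analytic functions restricted to compact boxes, even with quantifiers over real numbers.

\begin{remark}[sharpness]
None of the three tolerances in Definition \ref{def:mild} can be set to zero. With $\rho_i\le1$, the EP is asymptotically stable by \cite[Theorem 1]{GS1}. With lossless lines, it is asymptotically stable by \cite[Theorem 1(d)]{GS2}. With equal angles, $L$ is symmetric, and the linearization is that of a lossless network. In particular, for rational systems and algebraic EPs in $\Omega$ with $\max_i\rho_i\le\rho$, asymptotic stability is decidable if and only if $\rho\le1$.
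\end{remark}

\begin{remark}[scope] \label{rem:scope}
At each $\delta^*(a)$, the Jacobian has the multiple eigenvalues $\pm\jj$, and all its other eigenvalues have negative real part. Imaginary eigenvalues are unavoidable here, because the Routh--Hurwitz test decides the stability of a hyperbolic EP. Theorem \ref{thm:undec} therefore does not limit eigenvalue analysis, which decides exponential stability. It concerns the nonlinear equations at EPs where the eigenvalues are inconclusive. The dispatch in our construction may have both signs. Adding shunt conductances makes every $P_{m_i}$ positive and leaves the dynamics unchanged.
\end{remark}

\section{Illustrative Examples} \label{sec:ill}

We first show what Theorem \ref{thm:univ} means for the oscillations of a grid. Let $\mathsf g$ be a polynomial vector field on $\R^d$ of degree at most $q$, where $q\ge1$. The Lorenz field is one example. Extend $\mathsf g$ to $\C^d$, and take $m=d+1$, $k=2q+1$, and
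\[
F(z_0,z')=\bigl(0,\ |z_0|^{2q}z_0\,\mathsf g(z'/z_0)\bigr).
\]
At an EP that realizes $F$, put $\xi=z'/z_0$ and $ds=|z_0|^{2q}dt$. For bounded $\xi$, equation \eqref{eq:red} gives
\[
\frac{d\xi}{ds}=\mathsf g(\xi)+O(|z_0|),\qquad\frac{d|z_0|}{ds}=O(|z_0|^2).
\]
By Gronwall's inequality, $\xi$ converges to any prescribed solution of $\xi'=\mathsf g(\xi)$, uniformly on a compact interval of existence, as the initial amplitude tends to zero. In our construction, the angle deviations of $m$ particular buses are proportional to the real parts of the components of $z$, to first order. The relative amplitudes of small power oscillations can thus follow any polynomial differential equation for any prescribed finite span of its time. By continuous dependence on parameters, the resulting finite trajectory persists, up to a small error, on an open set of operating points.

Next, we give the sizes of the two effects used in Appendix \ref{app:univ}. For $N=12$, the amplifying machine has $M_*=1/7$ and $D_*=2\sqrt3/7$. Its index is $\rho_i\approx7/6$, and its gain at unit frequency is $7/(4\sqrt3)\approx1.0104$. For $R/X=0.1$ and $\eta=0.1$ rad, a cell of three lines has the transfer ratio $\tau\approx1.0004$ in \eqref{eq:tau}. About $1700$ such cells give a ratio of two. The networks are therefore far larger than standard test cases, and we have not tried to reduce their size.

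\section{Conclusions and Outlook} \label{sec:concl}

We have shown that the asymptotically stable EPs of lossy swing equations have no computable description, no algebraic description, and no complete certificate. This is already so for one fixed system, arbitrarily close to the regime covered by condition \eqref{eq:C}. The reason is that small losses and a small violation of \eqref{eq:C} suffice to realize every equal-frequency Hopf normal form. It would be useful to know the smallest number of machines for which stability is undecidable, and whether the result persists for identical machines or for networks with a single cycle.

\appendix

\section{Proof of Theorem \ref{thm:univ}} \label{app:univ}

The proof has seven steps. Steps 1--4 build an idealized network with one-way couplings. Steps 5 and 6 turn it into a power system. Step 7 removes all approximation errors at once by a fixed point argument.

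\medskip\noindent\textbf{Step 1: Models and residuals.}
Let $\W$ be the space of real-valued polynomials in $(z,\bar z)$ without constant term, taken modulo terms of degree above $k$. Its norm is the sum of the moduli of the coefficients. Analytic functions vanishing at zero act on $\W$ through their Taylor series. Write $\W=\W_{\rm r}\oplus\W_{\rm n}$, where the \emph{resonant} part $\W_{\rm r}$ consists of the terms of weight $\pm1$ and $\W_{\rm n}$ of the others. Let $\partial_F$ be differentiation along $\dot z=\jj z+F(z)$. Then $\partial_0$ multiplies a monomial of weight $w$ by $\jj w$, and $\partial_F-\partial_0$ raises degrees.

A \emph{model} is a square system
\[
A_2\ddot x+A_1\dot x-f(x)=0,
\]
where $A_1,A_2$ are real and possibly singular, $f$ is analytic near $0$, and $f(0)=0$. We distinguish $m$ of its variables, together with their equations, and call them \emph{ports}. The \emph{coefficients} of the model are $A_1$, $A_2$, and the Taylor coefficients of $f$ up to order $k$. Let $P(\lambda)=\lambda^2A_2+\lambda A_1-f'(0)$, and let $P^\circ(\lambda)$ be $P(\lambda)$ without the port rows and columns.

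Suppose that $P^\circ(\jj w)$ is invertible for all integers $|w|\le k$. Assign signals in $\W$ to the ports, and replace $d/dt$ by $\partial_F$. Then the non-port equations have a unique solution with components in $\W$. Indeed, the coefficients of a monomial of weight $w$ solve a linear system with matrix $P^\circ(\jj w)$, whose right-hand side depends only on the port signals and on coefficients of lower degree. The solution is real by uniqueness. We call the resulting left-hand side of the port equations the \emph{residual} $\mathcal R\in\W^m$. It depends continuously on the port signals, on $F$, and on the coefficients of the model.

\medskip\noindent\textbf{Step 2: An amplifier.}
Choose an integer $N\ge5$ with $\tan^2(2\pi/N)<2\epsilon$, and set
\[
M_*=\frac{\sin^2(2\pi/N)}{1+\cos^2(2\pi/N)},\quad D_*=\sqrt{2M_*(1-M_*)},\quad\gamma=\sqrt{1-M_*^2}<1,\quad p(\lambda)=M_*\lambda^2+D_*\lambda+1.
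\]
Direct calculation gives
\[
\frac{2M_*}{D_*^2}=1+\tfrac12\tan^2\frac{2\pi}N<1+\epsilon,\qquad p(\jj)=\gamma e^{2\pi\jj/N},\qquad|p(\jj\omega)|^2=\gamma^2+M_*^2(\omega^2-1)^2.
\]
The zeros of $p$ have negative real part. By the maximum principle for $1/p$,
\begin{equation} \label{eq:pmin}
|p(\lambda)|\ge\gamma\ \text{ for }\Re\lambda\ge0,\quad\text{with equality only at }\lambda=\pm\jj.
\end{equation}

A \emph{stage} with input $x$ and output $x''$ consists of the two equations
\[
M_*\ddot x'+D_*\dot x'=\sin(x-x'),\qquad0=\sin(x'-x'').
\]
We call the node $x'$ \emph{active}. Nodes with an algebraic equation, such as $x''$, are \emph{static}. For $F=0$, a stage defines an odd polynomial map $\mathcal T:\W\to\W$ from input to output. Its derivative at zero is $p(\partial_0)^{-1}$, which has norm at most $1/\gamma$ by \eqref{eq:pmin}.

To describe long chains of stages, we solve a functional equation of Poincar\'e type. For a complex variable $\ell$, there is a unique real polynomial $U(\ell)=\ell+\bar\ell+\cdots$, modulo degrees above $k$, such that
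\begin{equation} \label{eq:poincare}
\mathcal T(U(\ell))=U(\ell/p(\jj)).
\end{equation}
The linear terms agree. For $e+e'\ge2$, the coefficient of $\ell^e\bar\ell^{e'}$ enters \eqref{eq:poincare} with the factor
\[
p(\jj)^{-e}p(-\jj)^{-e'}-p(\jj(e-e'))^{-1},
\]
which is nonzero because $\gamma^{-(e+e')}>\gamma^{-1}$. So it is determined by coefficients of lower degree. Uniqueness shows that $U$ is real and odd. Substituting a complex-linear form $\ell(z)$ for $\ell$ preserves degrees and weights, so \eqref{eq:poincare} holds in $\W$ for every such form.

Let $K$ be a multiple of $N$, and put $\sigma=\gamma^K=p(\jj)^K$. In Steps 2--4, all $O(\cdot)$ terms refer to $K\to\infty$. We claim that, for a fixed form $\ell$,
\begin{equation} \label{eq:amp}
X=\sigma(\ell+\bar\ell)+O(\sigma^2)\quad\Longrightarrow\quad\mathcal T^K(X)=U(\ell)+O(\sigma).
\end{equation}
Indeed, $U_i=U(p(\jj)^{K-i}\ell)$, $0\le i\le K$, is an orbit of $\mathcal T$ with $\|U_i\|\le C\gamma^{K-i}$. Let $e_i=\|\mathcal T^i(X)-U_i\|$, so that $e_0=O(\sigma^2)$. On bounded sets, $\|\mathcal T'(X)\|\le\gamma^{-1}(1+C\|X\|)$. Hence $e_{i+1}\le\gamma^{-1}(1+C\gamma^{K-i})e_i$ as long as $e_i\le\gamma^{K-i}$. The product of the factors $1+C\gamma^{K-i}$ is bounded independently of $K$. By induction, $e_i\le C\gamma^{-i}e_0=O(\sigma)\gamma^{K-i}$ for all $i\le K$ when $K$ is large. This proves \eqref{eq:amp}.

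\medskip\noindent\textbf{Step 3: Amplified signals span all resonant terms.}
For $0<\vartheta<1$, an \emph{attenuator} with input $u$ is a static node $y$ with
\[
0=\vartheta\sin(u-y)+(1-\vartheta)\sin(0-y).
\]
Its solution is $y=\arg(1-\vartheta+\vartheta e^{\jj u})$. With $\chi=2\vartheta(1-\vartheta)$, we obtain $\sin y=\Phi(u)$, where
\[
\Phi(u)=\frac{\vartheta\sin u}{\sqrt{1-\chi(1-\cos u)}}=\vartheta\sum_{i\ge0}\binom{2i}{i}\Bigl(\frac\chi4\Bigr)^i\sin u\,(1-\cos u)^i.
\]
The weight-one part of $\Phi(U(\ell))$ has the form $\Psi(\ell)=\sum_{2e+1\le k}c_e\ell^{e+1}\bar\ell^e$. The lowest term of $\sin U\,(1-\cos U)^i$ is $2^{-i}(\ell+\bar\ell)^{2i+1}$. Therefore $c_e/\vartheta$ is a nonzero polynomial in $\chi$, of degree exactly $e$. Fix $\vartheta$ so that every $c_e$ is nonzero.

The numbers $p(\jj)^{-i}$, $1\le i\le N$, point in $N$ equally spaced directions. So the convex hull of the forms $p(\jj)^{-i}z_l$, with $1\le i\le N$ and $1\le l\le m$, contains an open Euclidean ball $\mathcal B$ around $0$ in the space of complex-linear forms.

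We claim that the $\Psi(\ell)$, $\ell\in\mathcal B$, span over $\R$ all weight-one polynomials of degree at most $k$. Their real span is a complex subspace, because $\Psi(\jj\ell)=\jj\Psi(\ell)$. Suppose that a complex-linear functional $\mathsf L$ vanishes on it. Writing $\ell=\sum_l\zeta_lz_l$, we get
\[
\sum_{2e+1\le k}\ \sum_{|\mathbf a|=e+1,\ |\mathbf b|=e}c_e\frac{(e+1)!\,e!}{\mathbf a!\,\mathbf b!}\,\mathsf L(z^{\mathbf a}\bar z^{\mathbf b})\,\zeta^{\mathbf a}\bar\zeta^{\mathbf b}=0
\]
for all small $\zeta$. Every coefficient must vanish, so $\mathsf L=0$ and the claim follows. We can therefore fix finitely many forms $\ell_b\in\mathcal B$ such that the resonant parts of
\[
\Theta_b=\Phi(U(\ell_b))
\]
are a real basis of $\W_{\rm r}$. Note that $\Phi(U(-\ell_b))=-\Theta_b$.

\medskip\noindent\textbf{Step 4: A network with one-way couplings.}
The network has a \emph{ground} node held at zero and static ports $x_1,\dots,x_m$. Port $x_l$ feeds a chain of $N$ stages with outputs $x_{l,1},\dots,x_{l,N}$. For every port $l$, index $b$, and sign $\pm$, we add a \emph{branch} with three parts in series:
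\begin{itemize}
\item a static node $x$ with $0=\sum_{l',i}c_{l',i}\sin(x_{l',i}-x)$, where the $c_{l',i}\ge0$ sum to one and satisfy $\sum c_{l',i}\,p(\jj)^{-i}z_{l'}=\pm\ell_b$;
\item a chain of $K$ stages;
\item an attenuator, whose output is denoted by $y^\pm_{l,b}$.
\end{itemize}
For parameters $v_{l,b}\in[-1,1]$, the port equations are $-f_l=0$, where
\[
f_l=\gamma^N\sin(x_{l,N}-x_l)+(1-\gamma^N)\sin(0-x_l)+\sigma^2\sum_{b,\pm}\Bigl(1\pm\frac{v_{l,b}}2\Bigr)\sin(y^\pm_{l,b}-x_l).
\]
When the non-port nodes are ordered along the flow of signals, $P^\circ(\lambda)$ is triangular with diagonal entries $p(\lambda)$ and $1$. So $P^\circ(\jj w)$ is invertible.

\emph{The residual.} We always use the port signals
\begin{equation} \label{eq:ports}
X_l=\sigma(z_l+\bar z_l)+\sigma^2Z_l,\qquad Z_l\in\W_{\rm n}.
\end{equation}
Give the pairs $(v,Z)$ the norm $\max\{\max|v_{l,b}|,\max\|Z_l\|\}$, and let $\mathcal C$ be the closed unit ball. Take $F=0$. The following estimates are uniform on $\mathcal C$. The signal at $x_{l,i}$ is $p(\partial_0)^{-i}X_l+O(\sigma^3)$. So the first node of a branch carries $\pm\sigma(\ell_b+\bar\ell_b)+O(\sigma^2)$. By \eqref{eq:amp}, the term $\sin(y^\pm_{l,b}-x_l)$ equals $\pm\Theta_b+O(\sigma)$.

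Put $S(\lambda)=1-\gamma^Np(\lambda)^{-N}$. By \eqref{eq:pmin}, its only zeros with $\Re\lambda\ge0$ are $\pm\jj$. They are simple, since $p'(\pm\jj)\ne0$. In particular $S(\partial_0)(z_l+\bar z_l)=0$, and we obtain
\begin{equation} \label{eq:res}
\sigma^{-2}\mathcal R(v,Z)=\mathcal L(v,Z)+O(\sigma),\qquad\mathcal L(v,Z)_l:=S(\partial_0)Z_l-\sum_bv_{l,b}\Theta_b.
\end{equation}
The linear map $\mathcal L$ does not depend on $K$, and it is a bijection onto $\W^m$. Indeed, the resonant part of its value determines $v$, and $S(\partial_0)$ is invertible on $\W_{\rm n}$.

\emph{The spectrum.} Fix $\Lambda\ge2$ with $M_*\Lambda^2-D_*\Lambda>4$, and let
\[
\mathcal D=\{\lambda\in\C:\ \Re\lambda\ge-1/K,\ |\lambda|\le\Lambda\}.
\]
On $\mathcal D$ we have $|p|\ge\gamma-C/K$, and so $|p|^{-K}=O(1/\sigma)$. Hence the Schur complement of $P^\circ$ in $P$ equals $S(\lambda)I+O(\sigma)$ on $\mathcal D$. For large $K$, the only zeros of $S$ in $\mathcal D$ are $\pm\jj$, and $|S|\ge1/(CK)$ on $\partial\mathcal D$. Since $K\sigma\to0$, Rouch\'e's theorem shows that $\det P$ has as many zeros in $\mathcal D$ as $S^m$.

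Fix $K$ large enough, and with it $\sigma$ and $\mathcal D$. Then, for all $(v,Z)\in\mathcal C$:
\begin{enumerate}[(G1)]
\item $P^\circ(\jj w)$ is invertible for all integers $|w|\le k$;
\item $\det P$ has no zero on $\partial\mathcal D$ and exactly $2m$ zeros in $\mathcal D$, with multiplicity;
\item $\|(v,Z)-\sigma^{-2}\mathcal L^{-1}\mathcal R(v,Z)\|<1$ for $F=0$.
\end{enumerate}
We call a family of models \emph{good} if its coefficients depend continuously on $v$ and it satisfies (G1)--(G3). Goodness has two permanence properties.

First, by compactness and Rouch\'e's theorem, it survives every change of the coefficients that is continuous in $v$ and uniformly small enough.

Second, suppose that some non-port variables occur without derivatives, and that their own equations are algebraic with an invertible Jacobian in these variables. Eliminating them leaves the residual unchanged, and it divides $\det P$ and $\det P^\circ$ by a nonzero number independent of $\lambda$. So the family is good if the reduced family is good.

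\medskip\noindent\textbf{Step 5: Replacing one-way couplings by lines.}
Put $\sn_\varphi(u)=\sin(u+\varphi)-\sin\varphi$. Consider a line from a \emph{near} bus $i$ to a \emph{far} bus $j$, with $Y_{ij}=Y$, $\theta_{ij}=\pi/2+\alpha$, and $\delta_j^*-\delta_i^*=\eta$. Let $u$ be the deviation of $\delta_j-\delta_i$ from $\eta$. By \eqref{eq:swing}, the line contributes
\begin{equation} \label{eq:line}
Y\sn_{\eta+\alpha}(u)\ \text{ at bus }i,\qquad-Y\sn_{\eta-\alpha}(u)\ \text{ at bus }j
\end{equation}
to the right-hand sides. We call $Y\sn_{\eta+\alpha}(u)$ and $Y\sn_{\eta-\alpha}(u)$ its near and far \emph{transfers}.

Every coupling of Step 4 is a term $t\sin(x_j-x_i)$ in $f_i$ with $t>0$, once terms of weight zero are dropped. Replace each such term by $t\,\sn_\alpha(x_j-x_i)$, and add $-\beta\,\sn_{-\alpha}(x_j-x_i)$ to $f_j$ unless $j$ is the ground. For small $\alpha,\beta>0$, this \emph{modified family} is good. Fix such $\alpha$ and $\beta$ so that $\cos\alpha,\sin\alpha,\beta$ are rational, $\beta$ is smaller than every weight $t$ for all $v$, and
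\begin{equation} \label{eq:small}
\alpha\le\tfrac12,\qquad\tan\alpha\le\epsilon,\qquad\frac{2M_*(1+\beta)}{D_*^2}<1+\epsilon.
\end{equation}
All lines will have this loss angle $\alpha$.

Let $\eta_0=\min\{\epsilon,1\}/2$, so that $2\eta_0+\alpha<\pi/2$. For $0\le\eta\le\eta_0$, a \emph{cell} is a path of three lines with admittance magnitude $W$ and equilibrium angle differences $-2\eta,\eta,\eta$. Its two ends have the same equilibrium angle. The product of the linearized ratios of near to far transfer is
\begin{equation} \label{eq:tau}
\tau(\eta)=\frac{\cos(2\eta-\alpha)}{\cos(2\eta+\alpha)}\left(\frac{\cos(\eta+\alpha)}{\cos(\eta-\alpha)}\right)^2.
\end{equation}
We have $\tau(0)=1$ and, for $0<\eta\le\eta_0$,
\[
(\log\tau)'=\frac{4\sin2\alpha}{\cos4\eta+\cos2\alpha}-\frac{4\sin2\alpha}{\cos2\eta+\cos2\alpha}>0.
\]
Fix $N'$ so that $\tau(\eta_0)^{N'}\ge t/\beta$ for all weights $t$ and all $v$. For each coupling, there is then a unique $\eta\in[0,\eta_0]$ with $\tau(\eta)^{N'}=t/\beta$, and it depends continuously on $v$. We call $N'$ consecutive cells with this $\eta$ a \emph{lever}.

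Give all nodes of Step 4 the equilibrium angle zero. Replace each modified coupling by a path from $i$ to $j$ with new static interior nodes, as follows.
\begin{itemize}
\item If $i$ is static, the path is a lever followed by one line of admittance magnitude $\beta$.
\item If $i$ is active, so that $t=1$, the path is one line of admittance magnitude $1$ followed by a lever.
\end{itemize}
In both cases, the single line has equilibrium angle difference zero.

We now eliminate the interior nodes of a path and let $W\to\infty$. Let $u=x_j-x_i$. Denote the deviation across the single line by $u_0$, and those across the lever lines by $u_e/W$ for $1\le e\le3N'$. Then $u=u_0+\sum_{e\ge1} u_e/W$. At each interior node, the far transfer of one line equals the near transfer of the next. The function $W\sn_\varphi(u_e/W)$ is analytic in $(u_e,1/W,\varphi)$ and equals $u_e\cos\varphi$ at $1/W=0$. At $1/W=0$, these equations give $u_0=u$ and determine the $u_e$ one after another, with nonzero pivots. By the implicit function theorem, the two end transfers of the path are analytic in $(u,1/W,\eta)$ near $u=1/W=0$, and the elimination is nonsingular for large $W$.

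At $1/W=0$, the near transfer of the lever is $\tau(\eta)^{N'}=t/\beta$ times its far transfer. In both cases, the path therefore contributes $t\,\sn_\alpha(u)$ at $i$ and $-\beta\,\sn_{-\alpha}(u)$ at $j$. Thus the coefficients of the reduced family converge to those of the modified family, uniformly in $v$. Fix a rational $W$ so large that the network of lines is a good family.

This network is connected. Its graph and admittances do not depend on $v$, which enters only through the equilibrium angles. These angles lie in $[-2\eta_0,0]$. Hence the EP belongs to $\Omega$ and satisfies (a) and (b) of Definition \ref{def:mild}. Each active node meets exactly two lines, of admittance magnitudes $1$ and $\beta$, so it has $L_{ii}=(1+\beta)\cos\alpha<2$.

\medskip\noindent\textbf{Step 6: Placing a machine at every bus.}
Replace $M_*$ and $D_*$ by nearby rational numbers, preserving goodness, \eqref{eq:small}, and $M_*\Lambda^2-D_*\Lambda>4$. The objects $\sigma$, $\mathcal L$, and $\mathcal D$ stay as they were. Give each static node $M_i=\mu^3$ and $D_i=\mu$. Make the ground bus $0$, with $M_0=D_0=1/\mu$. Let $x_i=(\delta_i-\delta_i^*)-(\delta_0-\delta_0^*)$ and $\omega_0=\dot\delta_0$. The swing equations become
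\begin{equation} \label{eq:final}
M_i(\ddot x_i+\dot\omega_0)+D_i(\dot x_i+\omega_0)=f_i(x)\quad(i\ne0),\qquad\dot\omega_0+\omega_0=\mu f_0(x),
\end{equation}
where $f_i$ is the sum of the line terms \eqref{eq:line} at bus $i$. This is a model with the additional non-port variable $\omega_0$, and its coefficients are continuous at $\mu=0$. At $\mu=0$, the signal of $\omega_0$ is zero and the residual is unchanged. The two determinants only gain the factor $\lambda+1$, which vanishes neither in $\mathcal D$ nor on the imaginary axis. So \eqref{eq:final} is good for small $\mu>0$.

Every non-active bus, including bus $0$, has $\rho_i=2\mu L_{ii}$. Fix a small rational $\mu>0$ so that the family is good and $\rho_i\le1$ at all these buses for all $v$. By \eqref{eq:small}, the active buses have $\rho_i<1+\epsilon$. We have now fixed a rational power system with an $\epsilon$-mild EP for every $v$.

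We verify Definition \ref{def:real}(a) up to the location of the $2m$ zeros in (G2). The determinant $\det P$ of \eqref{eq:final} is a nonzero multiple of the characteristic polynomial of $J$. A nonzero eigenvalue $\lambda$ of $J$ makes the matrix $\operatorname{diag}(M_i\lambda^2+D_i\lambda)+L$ singular \cite[Lemma 1]{GS1}. Let $\Re\lambda\ge0$ and $|\lambda|\ge\Lambda$. We use the diagonal dominance argument of \cite{GS1}. At an active bus, $|M_i\lambda^2+D_i\lambda+L_{ii}|>4-L_{ii}>L_{ii}$. At any other bus, $\rho_i\le1$ and
\[
|L_{ii}-M_i\omega^2+\jj D_i\omega|^2=L_{ii}^2+(D_i^2-2M_iL_{ii})\omega^2+M_i^2\omega^4,
\]
so the maximum principle again gives $|M_i\lambda^2+D_i\lambda+L_{ii}|>L_{ii}$. The matrix is strictly diagonally dominant, and $\lambda$ is not an eigenvalue. By (G2), $J$ has at most $2m$ eigenvalues with nonnegative real part.

\medskip\noindent\textbf{Step 7: Exact realization.}
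By continuity and compactness, the inequality in (G3) remains true for the model \eqref{eq:final} when $F\in\mathcal F_{m,k}$ is small enough. For such $F$, the continuous map
\[
(v,Z)\mapsto(v,Z)-\sigma^{-2}\mathcal L^{-1}\mathcal R(v,Z)
\]
sends the ball $\mathcal C$ into itself. Brouwer's theorem gives a fixed point, and there $\mathcal R=0$. For this $v$, all equations \eqref{eq:final} hold in $\W$ with $d/dt$ replaced by $\partial_F$. Let $X$ and $X_\omega$ be the signals of $x$ and $\omega_0$. In the state coordinates $(x,\dot x,\omega_0)$, the map
\[
\Xi=(X,\ \partial_FX,\ X_\omega)
\]
satisfies the identity in Definition \ref{def:real}(b). The $Z_l$ have no linear terms. So by \eqref{eq:ports}, the linear part of $\Xi$ has the components $\sigma(z_l+\bar z_l)$ and $\jj\sigma(z_l-\bar z_l)$, and it is injective. Consequently, $\jj$ and $-\jj$ are eigenvalues of $J$, each of multiplicity at least $m$. Together with Step 6, this gives Definition \ref{def:real}(a). Thus every small $F$ is realized.

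Finally, let $F\in\mathcal F_{m,k}$ be arbitrary. Since $F$ has no terms of degree below three, $F(cz)/c$ tends to zero in $\mathcal F_{m,k}$ as $c\downarrow0$. For small $c$, it is realized by some EP with a map $\Xi$. The same EP realizes $F$, with the map $z\mapsto\Xi(z/c)$. \qed

\section{Proof of Theorem \ref{thm:undec}} \label{app:undec}

Take $m$, $k$, and $F_a$ from Proposition \ref{prop:dioph}, and take the power system that Theorem \ref{thm:univ} provides for $\epsilon$, $m$, and $k$. The proof has two steps.

\medskip\noindent\textbf{Step 1: The sequence of EPs.}
Let $\mathcal E$ be the set of pairs consisting of a number $a\in\R$ and an $\epsilon$-mild EP that realizes $F_a$ to order $k$. The Taylor coefficients of $\mathbf f$ are polynomials with rational coefficients in the $\cos\delta_i^*$ and $\sin\delta_i^*$. Being $\epsilon$-mild is a finite set of polynomial conditions on these numbers. Definition \ref{def:real}(a) is a statement about the roots of the characteristic polynomial of $J$. Definition \ref{def:real}(b) asserts the existence of finitely many coefficients of $\Xi$ that satisfy finitely many polynomial conditions. Hence $\mathcal E$ is defined by one first-order formula with rational coefficients.

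By Theorem \ref{thm:univ}, the fiber of $\mathcal E$ over each $a$ is nonempty. For $a\in\N$, we can therefore compute an algebraic EP $\delta^*(a)$ in this fiber, as recalled in Section \ref{sec:dec}. By Lemma \ref{lem:cm} and Proposition \ref{prop:dioph}, every EP in the fiber is asymptotically stable if $a\notin\mathcal H$ and unstable if $a\in\mathcal H$.

\medskip\noindent\textbf{Step 2: The three statements.}
An algorithm as in (a), applied to $\delta^*(a)$, would decide $\mathcal H$. This proves (a).

Suppose that a certificate missed only finitely many of the EPs in (b). Adding them as a finite table would give a certificate that misses none. Applied to $\delta^*(a)$, it would accept exactly when $a\notin\mathcal H$, which is impossible. This proves (b).

Suppose that the set in (c) were definable in an o-minimal expansion of the real field. This includes the semialgebraic case. Then
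\[
T=\{a\in\R:\ \text{the fiber of $\mathcal E$ over $a$ contains an asymptotically stable EP}\}
\]
would be definable as well. By the definition of o-minimality, $T$ would be a finite union of points and intervals. By Step 1, $T\cap\N=\N\setminus\mathcal H$. This set would then be finite or cofinite, and hence decidable. The contradiction proves (c). \qed

\end{document}
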